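# Implicit Constraints Move the Least Squares Classifier the Wrong Way

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly constrained least squares (ICLS) classifier of Krijthe and Loog uses unlabeled objects to correct the supervised least squares solution. We ask in which direction this correction points. Once the samples are moderately large, ICLS either does nothing or *subtracts an almost perfect classifier* from the supervised one. So does every method that is guaranteed not to increase the squared loss. Under mild regularity, such methods therefore never lower the error rate to first order, and we determine by how much ICLS raises it. For log-concave features in $d$ dimensions, and nearly separable classes that least squares does not itself separate, the expected error of ICLS exceeds the supervised error by order $L^{-1/2}+d/L$. This holds for all numbers $L\ge Cd$ of labeled and $U\ge L$ of unlabeled objects. In a Gaussian example we prove that the learning curves cross: ICLS is better at $L=d+5$, as in the original experiments, and worse from $L=Cd$ onward.

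## 1. Introduction

We study the error rate of a linear classifier learned from $L$ labeled and $U$ unlabeled objects with $d$ features. Krijthe and Loog [1] collect the least squares solutions for all labelings of the unlabeled objects in a constraint set. Their ICLS classifier is the element of this set that best fits the labeled objects. For one feature with known distribution and no intercept, they prove that it never has a larger squared loss than the supervised classifier.

They also ask two things of the expected classification error: it should not exceed the supervised error, and it should not grow with $U$. Their experiments suggest that ICLS has both properties.

The existing guarantees concern the *distance* from the corrected solution to the least squares optimum. We ask about the *direction* of the correction. It turns out that the supervised solution minus the ICLS solution, unless it is zero, is itself an almost perfect classifier. ICLS thus lowers nearly every margin. Both desired properties then fail for whole classes of distributions, including Gaussian features labeled by any halfspace that is off center.

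Our contributions are

- A deterministic bound on the direction of the correction, for any distribution, which covers ICLS and every method that is safe in squared loss (Theorem 1)
- The limit law of the correction, and its first-order effect on the error rate, which is never favorable (Theorem 2)
- Matching upper and lower bounds on the harm for log-concave features, with constants independent of the dimension (Theorem 3)
- A proof that the supervised and ICLS learning curves cross (Theorem 4)

Section 2 reviews earlier work. Section 3 explains the geometry informally and Section 4 sets it up. Section 5 proves the general results and Section 6 treats the Gaussian example. We end with a discussion and a conclusion.

## 2. Related Work

### Safe Semi-supervised Learning

The projected estimator of [2] uses the ICLS constraint set with a different metric. In any dimension, its squared loss on the labeled and unlabeled objects never exceeds that of the supervised classifier. In [3], such a guarantee is shown to exclude any improvement for decreasing margin losses, and to allow it for some losses that also increase. Asymptotic improvements of least squares are given in [4], and [5] surveys the theory. The guarantees in [1–4] all concern the surrogate loss.

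### Surrogate Loss and Error Rate

Minimizing a convex surrogate over linear classifiers can give a poor error rate [6], and even additional labels can raise the error [7]. Unlabeled data can harm misspecified generative models [8], as well as a plug-in version of least squares [9].

Closest to our question are two observations. In [10], constrained generative classifiers improve their likelihood in experiments while their error sometimes rises. In [3] it is remarked that safe gains might be of no use for classification, although the experiments cited there suggest that they are useful. We know of no earlier result that determines the sign or size of the effect for ICLS, or for safe methods in general.

### Halfspaces and Zonoids

With unlimited unlabeled data the constraint set is, up to an affine map, the lift zonoid of the features [11]. That its exposed points correspond to halfspaces is the idea behind Chow's theorem [12]. Projections onto cones are the usual limits of constrained estimators [13]. Our Lemma 1 adapts to affine halfspaces the two-dimensional argument that Balcan and Long [14] use for halfspaces through the origin.

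## 3. The Direction of the Correction

The constraint set is the image of the cube of soft labelings under an affine map. To go as far as possible in a direction $w$, one labels the unlabeled objects by the sign of $x^Tw$. Every vertex therefore belongs to a labeling by a halfspace, and *an outward normal at that vertex is the halfspace itself*.

Now suppose there are enough labels for the supervised solution to be close to the least squares optimum. If the classes overlap substantially, the optimum lies deep inside the set and ICLS changes nothing. If a hyperplane $w^*$ separates them, the optimum lies on the boundary, with outward normal $w^*$. The supervised solution then often falls outside, and ICLS brings it back by subtracting roughly a positive multiple of $w^*$.

Subtracting a perfect classifier lowers the margin of every object. This can improve the squared loss, which penalizes margins above one. It cannot repair a single misclassification, and it creates new ones along the decision boundary.

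## 4. Method

### 4.1 Supervised Least Squares Classification

An object is $x=(1,z^T)^T\in\mathbb R^p$, with $p=d+1\ge2$ and label $y=\pm1$. Because of the intercept, this gives the same classifiers as the $0/1$ coding in [1]. Objects are i.i.d. and $z$ has a nonsingular covariance matrix. Least squares, ICLS and the notion of safety below are affine equivariant, so in the analysis we take $\mathbb E[xx^T]=I$.

The squared loss $R(\beta)=\mathbb E(x^T\beta-y)^2$ is minimized by $\beta^*=\mathbb E[xy]$, and $\|\beta^*\|\le1$. With $t_-=\max(-t,0)$, define
$$\operatorname{err}(\beta)=P(y\,x^T\beta\le0),\qquad \ell(w)=\mathbb E(y\,x^Tw)_-,\qquad h(w)=\mathbb E|x^Tw|.$$
The perceptron loss $\ell$ is 1-Lipschitz, and
$$h(w)-w^T\beta^*=2\ell(w).\tag{1}$$

Let $P_L$ and $P_U$ denote averages over the labeled and unlabeled objects, and put
$$A=P_L[xx^T],\quad B=P_U[xx^T],\quad \rho=\frac{U}{L+U},\quad M=(1-\rho)A+\rho B,\quad h_U(w)=P_U|x^Tw|.$$
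We allow $U=\infty$, which means $P_U=\mathbb E$ and $\rho=1$. Write $n=\min(L,U)$.

The supervised solution is $\hat\beta_{sup}=A^{-1}P_L[xy]$. With $e=y-x^T\beta^*$ and $g=P_L[xe]$, its deviation from the optimum is $v=\hat\beta_{sup}-\beta^*=A^{-1}g$. We summarize the sampling error by
$$\varepsilon=\max\Big\{\|A-I\|,\ \|B-I\|,\ \|g\|,\ \sup_{\|u\|=1}|h_U(u)-h(u)|\Big\}.$$
When $A$ is singular, the estimators may be defined arbitrarily.

### 4.2 Implicitly Constrained and Safe Classifiers

Let $q$ range over soft labelings of the unlabeled objects with values in $[-1,1]$. The convex set $\mathcal Z=\{P_U[xq]\}$ has support function $h_U$. The constraint set of [1] is
$$\mathcal C_\beta=M^{-1}\big((1-\rho)P_L[xy]+\rho\mathcal Z\big)=\hat\beta_{sup}+\rho M^{-1}\big(\mathcal Z-B\hat\beta_{sup}\big).\tag{2}$$
The ICLS solution $\hat\beta_{semi}$ is the projection of $\hat\beta_{sup}$ onto $\mathcal C_\beta$ in the norm $(u^TAu)^{1/2}$. The projected estimator $\hat\beta_{proj}$ of [2] uses $M$ in place of $A$.

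Following [3], an estimator $\tilde\beta$ is *safe* if for every $q$ the loss
$$(1-\rho)P_L(x^T\beta-y)^2+\rho P_U(x^T\beta-q)^2$$
is no larger at $\tilde\beta$ than at $\hat\beta_{sup}$. For $U=\infty$ this is the guarantee that [1] obtains in one dimension.

For any estimator $\tilde\beta$, we call $D=\hat\beta_{sup}-\tilde\beta$ its *correction*. Let
$$G(w)=w^TB\hat\beta_{sup}-h_U(w).$$
Then
$$\begin{aligned}
D^TMD&\le2\rho\,G(D)&&\text{if and only if $\tilde\beta$ is safe},\\
D^TAD&=\rho\,G(M^{-1}AD)&&\text{for }\hat\beta_{semi},\\
D^TMD&=\rho\,G(D)&&\text{for }\hat\beta_{proj}.
\end{aligned}\tag{3}$$
For the first line, maximize the change in loss, $D^TMD-2\rho D^T(B\hat\beta_{sup}-P_U[xq])$, over $q$. For the second, insert (2) into the optimality condition $\max_{\beta\in\mathcal C_\beta}D^TA(\beta-\hat\beta_{semi})=0$. The third follows in the same way, and recovers the safety of $\hat\beta_{proj}$.

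Finally, (1) gives
$$G(w)=F(w)-2\ell(w),\qquad F(w)=w^T(B\hat\beta_{sup}-\beta^*)-(h_U-h)(w).\tag{4}$$

## 5. Theoretical Results

### 5.1 The Correction Is an Almost Perfect Classifier

The correction changes the margin of an object by $-y\,x^TD$. So $\ell(D)$ is the expected positive part of the change in margin. It is of second order, while $D$ is of first order.

**Theorem 1.** *If $\varepsilon\le1/4$, then ICLS and every safe estimator satisfy*
$$\|D\|\le10\,\varepsilon\qquad\text{and}\qquad \ell(D)\le6\,\varepsilon\,\|D\|.$$

*Proof.* The eigenvalues of $A$, $B$ and $M$ lie in $[3/4,5/4]$. Since $B\hat\beta_{sup}-\beta^*=BA^{-1}g+(B-I)\beta^*$, we have $|F(w)|\le\frac{11}3\varepsilon\|w\|$.

Take $w=D$ for a safe estimator and $w=M^{-1}AD$ for ICLS. In both cases $\|w\|\le\frac53\|D\|$ and $\|w-D\|\le\frac83\varepsilon\|D\|$. By (3), $G(w)\ge0$, so (4) gives $\ell(w)\le\frac{11}6\varepsilon\|w\|$. Hence
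$$\ell(D)\le\ell(w)+\|w-D\|\le\big(\tfrac{55}{18}+\tfrac83\big)\varepsilon\|D\|\le6\varepsilon\|D\|.$$
Using $G\le F$ in (3) gives $\frac34\|D\|^2\le\frac{22}3\varepsilon\|D\|$ in both cases, which proves the first bound. ∎

In particular, if $\ell(u)>6\varepsilon$ for every unit vector $u$, all these estimators coincide with $\hat\beta_{sup}$.

### 5.2 The Error Rate in Large Samples

Let $W=\{w:\ y\,x^Tw\ge0\text{ a.s.}\}$ be the closed convex cone of separating classifiers, and let $\Pi_W$ be the Euclidean projection onto it. Let $\zeta\sim N(0,\Omega)$, where $\Omega=\mathbb E[e^2xx^T]$.

**Theorem 2.** *Fix a distribution with $\mathbb E\|x\|^4<\infty$. Let $L\to\infty$ and $\rho\to\rho_0>0$.*

*(a) For $\hat\beta_{semi}$ and $\hat\beta_{proj}$, the vector $\sqrt L\,D$ converges in law to $\sqrt{\rho_0}\,\Pi_W\zeta$.*

*(b) If $\operatorname{err}$ is Lipschitz near $\beta^*$, then ICLS and every safe estimator satisfy*
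$$\mathbb E\big(\operatorname{err}(\hat\beta_{sup})-\operatorname{err}(\tilde\beta)\big)_+=o(L^{-1/2}).$$

*(c) If $\operatorname{err}$ is also differentiable at $\beta^*$, then for $\hat\beta_{semi}$ and $\hat\beta_{proj}$,*
$$\sqrt L\;\mathbb E\big[\operatorname{err}(\tilde\beta)-\operatorname{err}(\hat\beta_{sup})\big]\to\sqrt{\rho_0}\,\kappa,\qquad \kappa=-\nabla\operatorname{err}(\beta^*)^T\,\mathbb E[\Pi_W\zeta]\ge0.$$
*If $\Omega$ is nonsingular and $\nabla\operatorname{err}(\beta^*)^Tw\ne0$ for some $w\in W$, then $\kappa>0$.*

*Proof.* We have $\mathbb E\varepsilon^2=O(1/L)$. For the first three terms of $\varepsilon$ this is a variance computation. For the last it follows from symmetrization and the contraction inequality [15, Theorem 4.12]. In particular $P(\varepsilon>\delta)=O(1/L)$ for fixed $\delta>0$, and $\sqrt L\,D$ is tight by Theorem 1.

(a) Using the hidden labels of the unlabeled objects, put
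$$\xi=P_U[x(x^T\hat\beta_{sup}-y)]=Bv-P_U[xe].$$
By the central limit theorem, $\rho\sqrt L\,\xi$ converges in law to $\sqrt{\rho_0}\,\zeta$. Let $(D_0,\xi_0)$ be a subsequential limit of $(\sqrt L\,D,\rho\sqrt L\,\xi)$. It has three properties.

1. Theorem 1 gives $\ell(\sqrt L\,D)\to0$ in probability, so $D_0\in W$.
2. We have $G(w)=w^T\xi-2P_U(y\,x^Tw)_-\le w^T\xi$. Since $A,M\to I$, (3) gives $D_0^T(\xi_0-D_0)\ge0$.
3. By (2), $MD=\rho\xi+\rho P_U[x(y-q)]$ for some $q$. For $u\in W$ we have $x^Tu\,(y-q)=y\,x^Tu\,(1-yq)\ge0$. Hence $u^T(\xi_0-D_0)\le0$ for all $u\in W$.

Together these say that $D_0=\Pi_W\xi_0$.

(b) For $w\in W$ and any $\beta$, we have $\operatorname{err}(\beta-w)\ge\operatorname{err}(\beta)$. Apply this with $w=\Pi_WD$. For small $\delta$, on $\{\varepsilon\le\delta\}$ the Lipschitz property gives
$$\operatorname{err}(\hat\beta_{sup})-\operatorname{err}(\tilde\beta)\le C\operatorname{dist}(D,W).$$
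Since $W=\{\ell=0\}$, compactness gives a nondecreasing $\omega\le1$, with $\omega(t)\to0$ as $t\to0$, such that $\operatorname{dist}(u,W)\le\omega(\ell(u))$ for unit $u$. By Theorem 1, $\operatorname{dist}(D,W)\le10\varepsilon\,\omega(6\varepsilon)$. This has expectation $o(L^{-1/2})$ by Cauchy–Schwarz. The event $\{\varepsilon>\delta\}$ contributes $O(1/L)$.

(c) On $\{\varepsilon\le\delta\}$ the scaled difference of errors is at most $C\sqrt L\,\varepsilon$ in absolute value, and so is uniformly integrable. The limit follows from (a) and the delta method. The monotonicity in (b) shows that $-\nabla\operatorname{err}(\beta^*)^Tw\ge0$ on $W$. If $\Omega$ is nonsingular, $\Pi_W\zeta$ has positive probability near every point of $W$, which gives the last claim. ∎

The squared loss moves the other way. In the proof of (a), the joint limit of $\sqrt L\,v$ is $\xi_0$ plus an independent centered Gaussian vector. Hence $L\,(R(\hat\beta_{sup})-R(\hat\beta_{semi}))=L\,(2D^Tv-\|D\|^2)$ has a limit law with mean $\rho_0\mathbb E\|\Pi_W\zeta\|^2$. A gain of order $1/L$ in squared loss thus comes with a loss of order $1/\sqrt L$ in accuracy.

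### 5.3 Log-concave Features in Any Dimension

Call $w$ *$\gamma$-balanced* if each sign of $x^Tw$ has probability at least $\gamma>0$. In this subsection we assume:

- $z$ has a log-concave density;
- a $\gamma$-balanced unit vector $w^*$ has error $\nu$, with no condition on where the errors lie;
- $\beta^*$ is $\gamma$-balanced and $\operatorname{err}(\beta^*)\ge\gamma$.

Write $\bar\nu=\nu\log(2/\nu)$, which is $0$ for $\nu=0$, and
$$r=L^{-1/2}+d/L.$$

**Theorem 3.** *There are $c,C>0$, depending only on $\gamma$, such that the following holds when $n\ge Cd$ and $\bar\nu\le c$.*

*(a) With probability at least $1-\exp(-c\sqrt n)$, ICLS and all safe estimators satisfy*
$$c\|D\|-2\nu\ \le\ \operatorname{err}(\tilde\beta)-\operatorname{err}(\hat\beta_{sup})\ \le\ C\|D\|.$$

*(b) If $U\ge L$ and $\bar\nu\le cr$, then for $\hat\beta_{semi}$ and $\hat\beta_{proj}$,*
$$c\,r\ \le\ \mathbb E\big[\operatorname{err}(\tilde\beta)-\operatorname{err}(\hat\beta_{sup})\big]\ \le\ C\,r.$$

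*(c) Let $\gamma$ be fixed, $\nu=0$, $U\ge L$, $d/\sqrt L\to\infty$ and $d/L\to0$. Then each of these two estimators has a strictly larger error than $\hat\beta_{sup}$ with probability tending to one. Moreover, $\operatorname{err}(D)\to0$ in probability.*

For separable classes, part (a) reverses the one-dimensional theorem of [1]: outside an exceptional event, *every* change to the supervised solution raises the error.

From here on, $c$ and $C$ may change from line to line and depend only on $\gamma$. We use three published facts about isotropic log-concave vectors, with absolute constants.

- **(F1)** Marginals are isotropic and log-concave. In dimension one or two, the density satisfies $f(t)\le C\exp(-c\|t\|)$ everywhere, and $f(t)\ge c$ for $\|t\|\le1/9$ [16, 14].
- **(F2)** The second moment matrix of $N\ge k$ samples in $\mathbb R^k$ is within $C\sqrt{k/N}$ of $I$ in operator norm, with probability at least $1-2\exp(-c\sqrt k)$ [17].
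- **(F3)** $\operatorname{Var}\|z\|^2\le Cd\log(d+1)$. This follows from the logarithmic bound on the Poincaré constant in [18].

By (F1), for unit $u$ the variable $x^Tu$ is uniformly sub-exponential and
$$P(|x^Tu|\le s)\le Cs.\tag{5}$$
Indeed, if $u$ has intercept $u_0$ and a slope of norm $b>0$, the density of $x^Tu$ at $t$ is at most $(C/b)\exp(-c|t-u_0|/b)$. As $u_0^2+b^2=1$, this is bounded for $|t|\le1/2$. The case $b=0$ is trivial.

**Lemma 1.** *Let $w$ be a $\gamma$-balanced unit vector. Let $\mathcal S$ be the event that $x^Tw$ and $x^T(w+u)$ have opposite signs, and let $J=\mathbb E[|x^T(w+u)|\mathbf 1_{\mathcal S}]$. Then $P(\mathcal S)\le C\|u\|$ and $J\le C\|u\|^2$. If $w+u$ is a unit vector, then also $P(\mathcal S)\ge c\|u\|$ and $J\ge c\|u\|^2$.*

*Proof.* Both linear forms depend on two orthonormal coordinates $(t_1,t_2)$ of $z$, with density $f$. If $d=1$, append an independent Gaussian coordinate. Negating both forms if needed, we may write $x^Tw=b(t_1-a)$ with $b>0$ and $a\ge0$. Balance and (F1) give $a\le C$, and so $b=(1+a^2)^{-1/2}\ge c$.

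On $\mathcal S$, both forms are at most $|x^Tu|\le\|u\|(1+|t_1|+|t_2|)$ in absolute value. The upper bounds are trivial if $\|u\|>b/2$. Otherwise $\mathcal S$ forces both $|t_1-a|$ and $|x^Tu|$ to be at most $C\|u\|(1+|t_2|)$. Integrating against $C\exp(-c|t_2|)$ proves them.

For the lower bounds, (F1) shows that some region $\{t_1>a+c,\ \|t\|\le C\}$ has probability at least $\gamma/2$. It therefore contains a point $t'$ with $f(t')\ge c$. By log-concavity, $f\ge c$ on the convex hull of $t'$ and the centered disc of radius $1/9$. This hull contains the disc with center $(a/t_1')t'$ and radius $(1-a/t_1')/9\ge c$. Thus $f\ge c$ on a square $Q$ with center $(a,a')$, where $|a'|\le C$, and half-side $\eta\in[c,1]$.

In the coordinates $s=t-(a,a')$ we have
$$x^Tw=bs_1,\qquad x^T(w+u)=\lambda s_1+\mu_0+\mu_1s_2,$$
with $|\lambda|\le1$ and $m:=|\mu_0|+|\mu_1|\le C$. There are two cases.

1. If $\lambda\le0$, then for almost every $s\in Q$ at least one of $(\pm s_1,s_2)$ lies in $\mathcal S$. So $P(\mathcal S)\ge c$, while $\|u\|\le2$.
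2. If $\lambda>0$, then $|\mu_0+\mu_1s_2|\ge\eta m/2$ on a set of $s_2\in[-\eta,\eta]$ of length at least $\eta/2$. For each such $s_2$, the set $\mathcal S\cap Q$ contains an interval of $s_1$ of length $\min(\eta,\eta m/2)$. So $P(\mathcal S)\ge cm$. Also $\|w+u-(\lambda/b)w\|\le Cm$, and since both $w$ and $w+u$ are unit vectors, $\|u\|\le2Cm$.

In both cases $P(\mathcal S)\ge c\|u\|$. Finally, (5) gives $J\ge s\,(P(\mathcal S)-Cs)$ for all $s>0$, and so $J\ge cP(\mathcal S)^2$. ∎

**Lemma 2.** *For each $\delta\in(0,1/4]$ there are $c_\delta,C_\delta>0$ such that $P(\varepsilon>\delta)\le\exp(-c_\delta\sqrt n)$ whenever $n\ge C_\delta d$.*

*Proof.* For a sample of finite size $N\in\{L,U\}$, append independent Gaussian coordinates to $z$ until the dimension is $\lfloor c\delta^2N\rfloor$. Then (F2) controls the slope blocks of $A$ and $B$ with the required probability.

For unit $u$, the variables $x^Tu$, $y\,x^Tu$ and $|x^Tu|$ are sub-exponential. Apply Bernstein's inequality and a union bound over a net of the sphere with $(C/\delta)^p$ points. This bounds $\|P_Lz\|$, $\|P_Uz\|$ and $\|P_L[xy]-\beta^*\|$ by a small multiple of $\delta$. It does the same for $\sup_{\|u\|=1}|h_U(u)-h(u)|$, because $h_U$ is $\|B\|^{1/2}$-Lipschitz. It remains to note that $g=P_L[xy]-\beta^*-(A-I)\beta^*$. ∎

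*Proof of Theorem 3.* Let $\mathcal E=\{\varepsilon\le\delta\}$. We first choose $\delta$ small in terms of $\gamma$, then $n/d$ large and $\bar\nu\le\delta$. The constants in the estimates below do not depend on $\delta$.

Write $\operatorname{dis}(w,w')$ for the probability that two classifiers disagree. Then $|\operatorname{err}(\beta)-\operatorname{dis}(\beta,w^*)|\le\nu$ for $\beta\ne0$. By the sub-exponential tails, replacing $y$ with $\operatorname{sign}(x^Tw^*)$ changes $\ell(w)$ by at most $C\bar\nu\|w\|$. Lemma 1 therefore gives
$$\begin{aligned}
\ell(w)&\le C\|w-w^*\|^2+C\bar\nu&&\text{if }\|w\|\le2,\\
\ell(w)&\ge c\|w-w^*\|^2-C\bar\nu&&\text{if }\|w\|=1.
\end{aligned}\tag{6}$$
By (1), (5) and (6), $\|\beta^*\|\ge w^{*T}\beta^*=h(w^*)-2\ell(w^*)\ge c$.

*Part (a).* Work on $\mathcal E$ and suppose $t=\|D\|>0$. Theorem 1 and (6) give $t\le10\delta$ and
$$\|D/t-w^*\|^2\le C(\varepsilon+\bar\nu)\le C\delta.\tag{7}$$
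Put $\beta'=\hat\beta_{sup}-tw^*$. Both $\hat\beta_{sup}$ and $\beta'$ lie within $C\delta$ of $\beta^*$. By Lemma 1 they disagree with $\beta^*$ with probability at most $C\delta$. Hence both are $\gamma/2$-balanced, and $\operatorname{dis}(\hat\beta_{sup},w^*)\ge\gamma/2$.

By Lemma 1 again, and since $w^{*T}\hat\beta_{sup}>0$, the angle $\theta$ between $\hat\beta_{sup}$ and $w^*$ lies in $[c,\pi/2]$. The unit vector $\beta'/\|\beta'\|$ is then at distance $t\sin\theta/\|\beta'\|\ge ct$ from the line spanned by $\hat\beta_{sup}$. So $\operatorname{dis}(\beta',\hat\beta_{sup})\ge ct$.

Now use $\hat\beta_{sup}=\beta'+tw^*$. Where $\beta'$ and $w^*$ agree, $\hat\beta_{sup}$ agrees with both. Where they disagree, it agrees with exactly one. Thus
$$\operatorname{dis}(\beta',w^*)=\operatorname{dis}(\beta',\hat\beta_{sup})+\operatorname{dis}(\hat\beta_{sup},w^*).$$
By (7) and Lemma 1, $\operatorname{dis}(\tilde\beta,\beta')\le Ct\sqrt\delta$. Therefore
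$$\operatorname{dis}(\tilde\beta,w^*)-\operatorname{dis}(\hat\beta_{sup},w^*)\ge(c-C\sqrt\delta)\,t,$$
which gives the lower bound for small $\delta$. The upper bound follows from $\operatorname{dis}(\tilde\beta,\hat\beta_{sup})\le Ct$. Lemma 2 bounds $P(\mathcal E^c)$.

*Part (b).* Let
$$\Delta=\operatorname{dist}(B\hat\beta_{sup},\mathcal Z)=\max_{\|w\|\le1}G(w).$$
Since $\rho\ge1/2$, (2) shows that both estimators satisfy $c\Delta\le\|D\|\le C\Delta$ on $\mathcal E$. For large $L$, $P(\mathcal E^c)$ is negligible compared with $L^{-1/2}$. By part (a), it therefore suffices to prove
$$cr\le\mathbb E[\Delta\mathbf 1_{\mathcal E}]\le Cr.$$

*Step 1: the labeled sample.* Let $k=(A-I)w^*$. The vectors $k$ and $g$ are averages of i.i.d. centered vectors $k_i$ and $g_i$, whose one-dimensional marginals have bounded fourth moments. Hence $\mathbb E\|k\|^4$ and $\mathbb E\|g\|^4$ are at most $C(p/L)^2$.

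In $k^Tg=L^{-2}\sum_{i,j}k_i^Tg_j$, the diagonal part has variance at most $Cp^2/L^3$. The off-diagonal part is centered, with variance at most $2L^{-2}\mathbb E(k_1^Tg_2)^2\le Cp/L^2$. The same bounds hold for $g^Tg$. Using $\mathbb E[xe]=0$ and (F3),
$$|\mathbb E[k^Tg]|=\tfrac1L\big|\mathbb E[(\|z\|^2-d)\,x^Tw^*\,e]\big|\le Cp^{3/4}/L.$$
Define
$$T=|k^Tg|+2\delta\|k\|\|g\|+\big|\|g\|^2-\mathbb E\|g\|^2\big|.$$
Since $p^{3/4}/L\le(p/L)^{1/4}r$, we obtain
$$\mathbb ET\le C\big((p/L)^{1/4}+\delta\big)\,r.\tag{8}$$
From $v=g-(A-I)v$ we get $w^{*T}v=w^{*T}g-k^Tg+k^T(A-I)v$. So on $\mathcal E$,
$$|w^{*T}v-w^{*T}g|\le|k^Tg|+2\delta\|k\|\|g\|.\tag{9}$$

The vector $\beta^*$ is balanced and $\|\beta^*\|\ge c$, so its slope has norm at least $c$, as in Lemma 1. By (F1), $P(|e|\le s)\le Cs$. With (5), this gives $P(|e\,x^Tu|\le s^2)\le Cs$ for unit $u$, and hence $\Omega\succeq cI$. It follows that $\mathbb E\|g\|^2\ge cp/L$ and $\mathbb E(w^{*T}g)^2\ge c/L$. Since $w^{*T}g$ is centered with fourth moment at most $C/L^2$, Hölder's inequality gives $\mathbb E(w^{*T}g)_+\ge cL^{-1/2}$.

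*Step 2: the unlabeled sample.* We can write
$$F(w)=w^Tv+N(w),\qquad N(w)=(P_U-\mathbb E)\big[x^Tw\;x^T\hat\beta_{sup}-|x^Tw|\big],$$
with $w$ and $\hat\beta_{sup}$ held fixed in the expectation. Let $\mathcal E_L=\{\|A-I\|\le\delta,\ \|g\|\le\delta\}\supseteq\mathcal E$. Suppose $w$ depends only on the labeled sample, with $\|w\|\le2$ on $\mathcal E_L$. Given that sample, $N(w)\mathbf 1_{\mathcal E_L}$ has mean zero and variance at most $C/U\le C/L$.

*Step 3: the lower bound.* Take $w=w^*+\tau g$ for a small constant $\tau\le1$. On $\mathcal E$ we have $g^Tv\ge\frac45\|g\|^2$. So (4) and (6) give
$$2\Delta\ge G(w)\ge w^{*T}v+\tfrac\tau2\|g\|^2+N(w)-C\bar\nu.$$
Put $S=w^{*T}g+N(w)\mathbf 1_{\mathcal E_L}$. By (9) and $\Delta\ge0$, there is a constant $c_1>0$ such that on $\mathcal E$,
$$2\Delta\ge(S+c_1p/L)_+-T-C\bar\nu.\tag{10}$$
The conditional mean of $S$ given the labeled sample is $w^{*T}g$. By Jensen's inequality and Step 1,
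$$\mathbb E(S+c_1p/L)_+\ge\max\{c_1p/L,\ cL^{-1/2}\}\ge cr.$$
Since $\mathbb ES^2\le C/L$, restricting this expectation to $\mathcal E$ loses at most $CrP(\mathcal E^c)^{1/2}$. By (8), the other terms in (10) are a small fraction of $cr$ once $\delta$, $p/L$ and $\bar\nu/r$ are small. This proves the lower bound.

*Step 4: the upper bound.* On $\mathcal E$, if $\|w-w^*\|\le s$, then $F(w)-F(w^*)$ is at most
$$\Psi(s)=s\big(2\|g\|+\|(B-I)\beta^*\|\big)+\sup_{\|u\|\le s}\big|(h_U-h)(w^*+u)-(h_U-h)(w^*)\big|.$$
The maps $t\mapsto|x^Tw^*+t|-|x^Tw^*|$ are contractions that vanish at zero. Symmetrization and [15, Theorem 4.12] therefore give $\mathbb E\Psi(s)^4\le Cs^4(p/L)^2$.

Split the unit sphere according to the distance from $w^*$, at the radii $s_j=2^j\sqrt{p/L}$. By (4) and (6), on $\mathcal E$,
$$\Delta\le|F(w^*)|+C\bar\nu+\Psi(s_0)+\sum_{j\ge0}\big(\Psi(s_{j+1})-cs_j^2\big)_+.$$
Since $(a-b)_+\le a^4/b^3$ for $a,b>0$, the $j$th summand has expectation at most $C4^{-j}p/L$. Also $\mathbb E\Psi(s_0)\le Cp/L$. By (8), (9) and Step 2, $\mathbb E[|F(w^*)|\mathbf 1_{\mathcal E}]\le Cr$. This proves the upper bound.

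*Part (c).* Here $r\sim d/L$ and $\mathbb ES^2=o((p/L)^2)$. By (10), (8) and Markov's inequality, $P(\Delta=0)\le C\delta+o(1)$. Since $\delta$ is arbitrary, $D\neq0$ with probability tending to one, and part (a) gives the first claim. Lemma 2 shows that $\varepsilon\to0$ in probability. Then (7) and Lemma 1 give $\operatorname{err}(D)\to0$. ∎

## 6. Comparison of Learning Curves

Let $z\sim N(0,I_d)$ and $y=\operatorname{sign}(z_1-a)$, with $a>0$ fixed. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Then
$$\beta^*=(1-2\Phi(a),\,2\phi(a),\,0,\dots,0).$$
This classifier thresholds $z_1$ at $a^*=(\Phi(a)-\frac12)/\phi(a)$, which is larger than $a$. So Theorem 3 applies with $\nu=0$ and with $\gamma$ depending only on $a$.

The cone $W$ is the ray through $(-a,1,0,\dots,0)$. Near $\beta^*$, the error of $\beta=(b_0,b_1,b_\perp)$ is $\Phi(-b_0/b_1)-\Phi(a)+O(\|b_\perp\|^2)$. Theorem 2 thus gives
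$$\kappa=\frac{\phi(a^*)\,(a^*-a)}{2\phi(a)(1+a^2)}\sqrt{\frac{\mathbb E[e^2(z_1-a)^2]}{2\pi}}>0.$$
Because $\sqrt{\rho_0}\,\kappa$ increases with $\rho_0$, more unlabeled data raises the expected error for large $L$. Both properties asked for in [1] therefore fail, already for $d=1$.

The main experiments in [1] use $L=\max(d+5,20)$. At that sample size the order of the two classifiers is the opposite.

**Theorem 4.** *In this example, let $U=\infty$.*

*(a) If $L=d+5$ and $d\to\infty$, then $\mathbb E\operatorname{err}(\hat\beta_{sup})\to\frac12$, while $\limsup\mathbb E\operatorname{err}(\hat\beta_{semi})<\frac12$.*

*(b) There is a constant $C_a$ such that $\mathbb E\operatorname{err}(\hat\beta_{semi})>\mathbb E\operatorname{err}(\hat\beta_{sup})$ for all $d$ and all $L\ge C_ad$.*

*Proof.* Part (b) follows from Theorem 3(b). For (a), split the design matrix as $\mathbf X=[\mathbf X_1,\Gamma]$. Here $\Gamma$ is an $L\times(d-1)$ standard Gaussian matrix, independent of $\mathbf X_1$ and of the label vector $\mathbf y$. Define
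$$\hat H(b_0,b_1,\sigma)=L^{-1/2}\min_{\|b_\perp\|\le\sigma}\|\mathbf y-\mathbf X\beta\|.$$

We use the convex Gaussian min-max theorem [19]. Let $\psi$ be continuous and convex-concave on a product of compact convex sets, and let $\mathbf g,\mathbf h$ be independent standard Gaussian vectors. The theorem implies that, after any deterministic scaling, $\min_b\max_u\{u^T\Gamma b+\psi(b,u)\}$ converges in probability to a constant whenever $\min_b\max_u\{\|b\|\mathbf g^Tu+\|u\|\mathbf h^Tb+\psi(b,u)\}$ does, and to the same one.

Condition on $\mathbf r=\mathbf y-\mathbf X_1(b_0,b_1)^T$, and take $\|b\|\le\sigma$, $\|u\|\le1$ and $\psi=u^T\mathbf r$. The second problem has value $\min_{0\le s\le\sigma}(\|\mathbf r+s\mathbf g\|-s\|\mathbf h\|)_+$. Since $d/L\to1$,
$$\hat H\to H=\sqrt{R(\beta^*)+(b_0-\beta_0^*)^2+(b_1-\beta_1^*)^2+\sigma^2}-\sigma>0$$
in probability. The convergence is uniform on compact sets, because $\hat H$ has Lipschitz constant $O(\|\mathbf X\|/\sqrt L)=O_P(1)$.

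Consider first the supervised solution. The orthogonal complement of the columns of $\Gamma$ is a uniformly random six-dimensional subspace, independent of $(\mathbf X_1,\mathbf y)$. In a random orthonormal basis of it, the projections of the three columns of $[\mathbf X_1,\mathbf y]$ converge in law to a nondegenerate $6\times3$ Gaussian matrix. The supervised $(b_0,b_1)$ is the regression of the third projection on the first two. It is therefore tight, and the residual norm is $O_P(1)$. Since $H$ is bounded away from zero on compact sets, $\|b_\perp\|\to\infty$ in probability. Hence the error tends to $\frac12$.

For ICLS, rotational symmetry and the Neyman–Pearson lemma give
$$\mathcal C_\beta=\{|b_0|\le1,\ b_1^2+\|b_\perp\|^2\le\varrho(b_0)^2\},\qquad \varrho(b_0)=2\phi\big(\Phi^{-1}(\tfrac{1+b_0}2)\big).$$
So the triple $(b_0,b_1,\|b_\perp\|)$ of ICLS minimizes $\hat H$ over a compact set that does not depend on $d$. It approaches the minimizers of $H$ on this set in probability.

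The function $\varrho$ is even and $\beta_0^*<0<\beta_1^*$. Flipping signs shows that every minimizer has $b_0\le0\le b_1$. No minimizer has $b_0=b_1=0$. There the best $\sigma$ is $\varrho(0)>0$, and raising $b_1$ to $s$ gains order $s$, while $\sigma$ has to shrink by only $O(s^2)$.

For a minimizer, let $\hat y=\operatorname{sign}(x^T\beta)$. Then
$$1-2\operatorname{err}(\beta)=\operatorname{Cov}(y,\hat y)+\mathbb Ey\;\mathbb E\hat y.$$
Both $y$ and $\mathbb E[\hat y\mid z_1]$ are nondecreasing in $z_1$, so the first term is nonnegative, and it is positive if $b_1>0$. The second term is nonnegative, and it is positive if $b_0<0$. Thus every minimizer has error below $\frac12$. Away from the origin the error is a continuous function of the triple, the same for all $d\geq 2$. The minimizers form a compact set, which completes the proof. ∎

## 7. Discussion

### From Theory to Experiments

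Our results agree with the improvements reported in [1]. When $L$ is close to $d$, the supervised solution can be dominated by noise, and the constraints act as a useful bound on its norm. Theorems 1–3 show that this benefit does not persist as labels accumulate. We have not located the crossing point between $d+5$ and $C_ad$.

The harm has a definite sign but need not be large. In the Gaussian example with $a=1$, the formula of Section 6 gives $\kappa\approx0.016$.

### Robustness

A better safe method cannot avoid the conflict. We always have $R(\hat\beta_{sup})-R(\tilde\beta)\le2\|D\|\|v\|$. For $\nu=0$, on the event of Theorem 3(a), every safe estimator therefore satisfies
$$\operatorname{err}(\tilde\beta)-\operatorname{err}(\hat\beta_{sup})\ \ge\ c\,\frac{R(\hat\beta_{sup})-R(\tilde\beta)}{\|\hat\beta_{sup}-\beta^*\|}.$$
The denominator is of order $\sqrt{d/L}$, so each gain in squared loss is paid for at a rate of order $\sqrt{L/d}$ in error.

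The constraints do contain useful information. In the setting of Theorem 3(c), the supervised and ICLS classifiers both have error at least $\gamma-o(1)$, while their difference has vanishing error.

### Assumptions

Near separability is what makes the constraints active: without it, Theorem 1 shows that the correction vanishes in large samples. The condition $\operatorname{err}(\beta^*)\ge\gamma$ says that least squares does not already separate the classes. When it does, Theorem 2(b) still excludes a gain of order $L^{-1/2}$, but we do not exclude gains of smaller order.

### Other Losses

The direction of the correction is not special to the squared loss. Let $\psi$ be a convex margin loss with differentiable risk $R_\psi$, and suppose $\psi(-t)-\psi(t)$ has slope at least $\alpha>0$. Let $U=\infty$, and let $\hat\beta-D$ be no worse than $\hat\beta$ under every labeling.

The labeling $\operatorname{sign}(x^TD)$ differs from the true one exactly where $y\,x^TD<0$, apart from points with $x^TD=0$, where the loss does not change. Where they differ, it raises the change in loss by at least $\alpha|x^TD|$. Hence
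$$\alpha\,\ell(D)\le R_\psi(\hat\beta)-R_\psi(\hat\beta-D)\le\|\nabla R_\psi(\hat\beta)\|\,\|D\|.$$
As the gradient at $\hat\beta$ tends to zero, any nonzero safe correction again becomes an almost perfect classifier.

## 8. Conclusion

Once the supervised solution is accurate, implicit constraints correct it by subtracting an almost perfect classifier, if they correct it at all. The same holds for every method that is safe in squared loss. For log-concave features and nearly separable classes that least squares does not separate, ICLS raises the expected error by order $L^{-1/2}+d/L$. In this regime, a guaranteed gain in squared loss forces a loss in accuracy.
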